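# The Transient Cost of Recovering from Anomaly Score Preserving Data Poisoning

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attacker who multiplies all state samples in a design dataset by one orthogonal matrix leaves a Mahalanobis anomaly score unchanged. This paper asks how much damage remains when the deployed controller receives clean measurements and may adapt in any way. Consider $n$ states, $m$ inputs, and a model identified from the poisoned data to accuracy $\varepsilon$. We prove matching bounds of order $n/m+\sqrt n+n/\log(1/\varepsilon)$ on the logarithm of the smallest worst-case peak of the state. The lower bound holds for $\varepsilon\le1/n$, every causal controller, and every plant of bounded norm whose instability entropy is proportional to $n$. The upper bound holds with high probability for Gaussian-perturbed plants of bounded norm, when $\log(1/\varepsilon)$ exceeds a constant multiple of $n/m+\log n$. For the same plants without the attack, the order is at most $n/m+\log n$. For almost every noise-free plant with an exact model, we also find the exact number of steps needed to recover the state in the poisoned coordinates. It is asymptotic to $\sqrt{2n}$.

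## I. Introduction

A controller can be computed from recorded trajectories, either through an identified model or directly [2]. Whoever can alter the record therefore influences the controller, and such data poisoning can destabilize the plant [3], [4]. Tsuboi, Sasahara, Takaki, and Ishii [1] determined which time-varying affine manipulations of the state data preserve a residual-based anomaly score. Once the noise is whitened, only constant orthogonal transformations do so. They optimized over these transformations and destabilized a benchmark system numerically.

These assessments keep the controller fixed after design. In the scenario of [1], however, the attack stops before deployment. The operator then sees the true state and can probe, re-identify, or redesign. The real threat is therefore the damage that no such response can prevent.

Two extreme cases are understood. Shinohara, Sandberg, and Johansson [5] showed that arbitrarily corrupted output data cannot improve any worst-case guarantee. Chen and Hazan [6] showed that a controller with no model can be forced to incur a cost exponential in the state dimension. Score-preserving poisoning lies in between, since the record still describes the plant up to an unknown orthogonal change of coordinates.

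Our aim is to measure what such a record is worth. We use the smallest bound on the state that a causal controller can guarantee. Under the assumptions of Theorem 1, this bound is

$$\exp\Theta\Big(\frac nm+\sqrt n+\frac{n}{\log(1/\varepsilon)}\Big).$$

These assumptions are a bounded norm, an instability entropy proportional to $n$, a sufficiently accurate model and, for the upper bound, a Gaussian perturbation of the plant. The first term is present without any attack, and the other two are caused by it. For example, let $m$ be proportional to $n$ and let $\varepsilon$ be a sufficiently small inverse power of $n$. Clean data then give a polynomial peak, whereas poisoned data give $\exp\Theta(n/\log n)$. Further accuracy lowers the latter to $\exp\Theta(\sqrt n)$ and no further.

The square root has a simple origin. An unknown rotation hides everything about a trajectory except the inner products between its states. In $N$ steps, the controller thus learns about $N^2/2$ useful numbers, and it needs about $n$.

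We make three contributions. First, we prove lower bounds that cover nonlinear, adaptive, and randomized controllers. They use a uniformly random rotation, so the attacker needs no knowledge of the plant or the design. Second, we give a matching controller, which probes once and then uses linear time-invariant feedback. Third, we determine the exact recovery time of almost every noise-free plant.

Several ingredients come from earlier work. The lower bounds combine the volume argument behind data-rate theorems [7] with a maximized-likelihood integral in the style of Shtarkov [8]. Exponential dependence on the number of unstable modes per input is known; see, for example, [9]. Geometrically growing probes are used in [6]. Our Krylov estimate uses a device of Sankar, Spielman, and Teng [10], and related estimates for random starting blocks appear in [11].

Section II formulates the problem and states the main theorem. Section III proves the lower bounds, and Section IV constructs the controller. Section V gives the exact recovery time and examples, and Section VI concludes.

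*Notation:* The Euclidean and spectral norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_{\mathrm F}$. The singular values of $M$ are $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$, and $e_i$ is a standard basis vector. We write $\mathcal K_\ell(M,V):=[V\ MV\ \cdots\ M^{\ell-1}V]$. If $A$ has $n_u$ eigenvalues $\lambda_i$ outside the closed unit disk, its instability entropy is $h(A):=\sum_{i\le n_u}\log|\lambda_i|$. The symbol $G$ denotes an $n\times n$ matrix of independent $\mathcal N(0,1)$ entries. We use three standard facts.

- **(F1)** $\prod_{i\le n_u}\sigma_i(A^N)\ge e^{Nh(A)}$, by Weyl's inequality [12].
- **(F2)** $\mathbb E\|G\|\le2\sqrt n$ and $\mathbb P[\|G\|>3\sqrt n]\le e^{-n/2}$. For $z\sim\mathcal N(0,I_n)$, $\mathbb P[\|z\|>3\sqrt n]\le e^{-2n}$ [13].
- **(F3)** Suppose $Gv_1,\dots,Gv_j$ are revealed in turn, each $v_i$ depending only on earlier products and on variables independent of $G$. Conditionally on this history, $G$ is still standard Gaussian on $\operatorname{span}\{v_i\}^\perp$. This follows from rotational invariance by induction.

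## II. Poisoned Models and Recovery

### A. Controller Design and Anomaly Detection

The true plant is $x_{t+1}=A_\star x_t+B_\star u_t+w^\star_t$, with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$. We use coordinates in which the noise covariance is the identity. The designer has no prior restriction on the system matrices and tests a record with the score

$$S=\inf_{A_c,B_c}\sum_t\|x_{t+1}-A_cx_t-B_cu_t\|^2 .$$

By [1, Theorem 1], a time-varying affine transformation of the states preserves $S$ on all finite records if and only if it has the form

$$\widetilde x_t=\Theta x_t,\qquad \Theta\in\mathrm O(n). \tag{1}$$

The poisoned record is a trajectory of the apparent system $(\Theta A_\star\Theta^\top,\Theta B_\star)$. From it, the designer obtains a model $(A,B)$ with

$$\Theta A_\star\Theta^\top=A+\Delta_A,\qquad \Theta B_\star=B+\Delta_B,\qquad \|\Delta_A\|,\|\Delta_B\|\le\varepsilon. \tag{2}$$

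Noise-free, sufficiently exciting data give $\varepsilon=0$. Except in Theorem 4, we assume that $B$ has full column rank and scale the inputs so that $B^\top B=I_m$.

### B. Formulation of the Recovery Problem

Deployment starts at time $0$, after the attack has ended. The variable $\xi_t:=\Theta x_t$ is the state in the coordinates of the model. It satisfies

$$\xi_{t+1}=(A+\Delta_A)\xi_t+(B+\Delta_B)u_t+w_t,\qquad x_t=\Theta^\top\xi_t, \tag{3}$$

where $w_t:=\Theta w_t^\star$. A *controller* is any sequence of Borel maps $u_t=\pi_t(x_0,\dots,x_t)$. It may depend on $(A,B,\varepsilon)$, but not on $(\Theta,\Delta_A,\Delta_B)$.

**Definition 1 (Optimal Peak).** Let

$$\gamma(\varepsilon):=\inf_\pi\ \sup\ \sup_{t\ge0}\|x_t\|,$$

where the middle supremum runs over $\Theta\in\mathrm O(n)$, constant errors as in (2), $\|\xi_0\|\le1$, and $\|w_t\|\le1$. Let $\gamma_{\rm clean}(\varepsilon)$ be the same quantity with $\Theta=I$ fixed.

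Thus $\gamma$ is the best guarantee over all pairs of plant and attack that agree with the model. Note that $\gamma\ge\gamma_{\rm clean}\ge1$.

### C. Main Result

Put $L:=\log(1/\varepsilon)$, with $L=\infty$ for $\varepsilon=0$, and

$$\psi:=\frac nm+\sqrt n+\frac nL .$$

**Theorem 1 (Cost of Recovery).** Let $n\ge2$, $a>1$, and $\eta,\nu>0$.

1. There are $c,C>0$, depending only on $(a,\eta)$, such that
$$\log\gamma(\varepsilon)\ge c\,\psi-C$$
whenever $\|A\|\le a$, $h(A)\ge\eta n$, and $0\le\varepsilon\le1/n$.

2. There is $C'>0$, depending only on $(a,\nu)$, with the following property. Fix any $A_0$ and $B$, and let $A=A_0+\nu G/\sqrt n$. Outside an event of probability at most $2/n$, if $\|A\|\le a$, then
$$\log\gamma(\varepsilon)\le C'\psi,\qquad \log\gamma_{\rm clean}(\varepsilon)\le C'\Big(\frac nm+\log n\Big)$$
for all $\varepsilon$ with $L\ge C'(n/m+\log n)$.

By (F2), the perturbation in part 2 has norm at most $3\nu$ with high probability, and $\nu$ may be any fixed positive number. Section V shows that the perturbation cannot be omitted.

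## III. Limits of Recovery

In this section, $\Theta$ is uniform (Haar distributed) on $\mathrm O(n)$, $\xi_0\sim\mathcal N(0,I)$, and $\Delta_B=0$. All primitive random variables are independent.

**Theorem 2 (Probability of a Small Transient).** Let $a>1$, $\|A\|\le a$, and $R\ge1$. For any controller, put $P:=\mathbb P[\max_{t\le N}\|x_t\|\le R]$.

(a) *Exact model.* If $\Delta_A=0$, $w_t\sim\mathcal N(0,I)$, and $1\le N\le n$, then with $\alpha:=\sqrt{1+a^2}$,
$$P\le(\alpha R)^{N(N+1)/2}\,R^{n_u}e^{-Nh(A)}. \tag{4}$$

(b) *Inexact model.* If $\Delta_A=\tau G$ with $0<\tau\le1/n$, $w_t=0$, and $1\le N\le n/10$, then
$$P\le\tau^{-C_aN^2}(2R)^ne^{-Nh(A)/2}+ne^{-n/5}, \tag{5}$$
where $C_a$ depends only on $a$.

Conditioning on the random seed extends both bounds to randomized controllers. The proof uses two lemmas.

**Lemma 1 (Open-Loop Expansion).** If $z$ is independent of $\xi_0$, then
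$$\mathbb P[\|A^N\xi_0+z\|\le R]\le R^{n_u}e^{-Nh(A)}.$$

*Proof.* Condition on $z$ and use the singular value decomposition of $A^N$. The event confines $n_u$ independent standard normal variables to intervals of lengths $2R/\sigma_i(A^N)$. Each has probability at most $R/\sigma_i(A^N)$. Now apply (F1). ∎

The second lemma removes the feedback. Write a full-rank $X\in\mathbb R^{n\times p}$, $p\le n$, as $X=EY$. Here $E^\top E=I$, and $Y=Y(X)$ is upper triangular with positive diagonal, indexed from $0$. By [14, Theorem 2.1.13],

$$dX=J(Y)\,dE\,dY,\qquad J(Y)=c_{n,p}\prod_{t=0}^{p-1}Y_{tt}^{\,n-1-t}, \tag{6}$$

where $dE$ is the uniform probability measure.

In both cases of Theorem 2, $\xi_{t+1}$ is conditionally Gaussian given the past states and inputs. Its conditional law does not depend on how the inputs were chosen. In case (b) this follows from (F3), and the conditional covariance is $\tau^2Y_{tt}^2I$, where $Y_{tt}$ is the distance of $\xi_t$ from the span of its predecessors.

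Let $p\in\{N,N+1\}$ with $p\le n$. For a fixed input sequence $U=[u_0\cdots u_{N-1}]$, multiply the density of $\xi_0$, these one-step densities, and the indicator of $\|\xi_N\|\le R$. If $p=N$, also integrate out $\xi_N$. Call the resulting function of $[\xi_0\cdots\xi_{p-1}]$ by the name $f_U$, and set

$$q_U(Y):=J(Y)\int f_U(EY)\,dE .$$

This is the open-loop density of the triangular factor, restricted to the event $\|\xi_N\|\le R$.

**Lemma 2 (Removal of Feedback).** Let $X=[x_0\cdots x_{p-1}]$. For every controller and every Borel set $\mathcal Y$,
$$\mathbb P[Y(X)\in\mathcal Y,\ \|x_N\|\le R]\le\int_{\mathcal Y}\sup_Uq_U(Y)\,dY .$$

*Proof.* The inputs are a function $U(X)$. Given $\Theta$, the density of $X$ restricted to $\|x_N\|\le R$ is $f_{U(X)}(\Theta X)$. For $X=EY$, the frame $\Theta E$ is uniform. Averaging over $\Theta$ therefore gives $q_{U(X)}(Y)/J(Y)$. Bound the numerator by its supremum over $U$ and integrate using (6). ∎

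*Proof of Theorem 2(a).* Take $p=N$ and fix $U$. Let $t<N$. Given all the other states, $\xi_t$ is Gaussian with covariance $(I+A^\top A)^{-1}\succeq\alpha^{-2}I$. Hence, given only $\xi_0,\dots,\xi_{t-1}$ and $\xi_N$, its law is a mixture of laws $\mathcal N(\mu,\alpha^{-2}I)$.

Column $t$ of $Y$ lists the $t$ coordinates of $\xi_t$ in an orthonormal frame determined by its predecessors, followed by the norm of the remaining component. Under $\mathcal N(\mu,\alpha^{-2}I)$, these entries are independent. Each of the first $t$ has density at most $\alpha/\sqrt{2\pi}$.

The last entry is $\alpha^{-1}$ times a noncentral chi variable, whose law is a Poisson mixture of central chi laws. The central density with $2x+1$ degrees of freedom has maximum $\sqrt2\,x^xe^{-x}/\Gamma(x+\tfrac12)$. By Stirling's lower bound, this is at most $\sqrt{e/\pi}<1$. So the last entry has density at most $\alpha$.

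Multiplying these conditional bounds and using Lemma 1 gives

$$q_U(Y)\le R^{n_u}e^{-Nh(A)}\prod_{t=0}^{N-1}\alpha^{t+1}(2\pi)^{-t/2}.$$

This holds for almost every $Y$, and then for every $Y$ by continuity. If $\|x_t\|\le R$, column $t$ lies in $[-R,R]^t\times[0,R]$. Since $2<\sqrt{2\pi}$, Lemma 2 yields (4). ∎

In (4), each of the roughly $N^2/2$ observed numbers contributes a factor $\alpha R$. Part (b) replaces this factor by a fixed power of $1/\tau$, however large the probing inputs are.

*Proof of Theorem 2(b).* Take $p=N+1$. Below, $C$ depends only on $a$ and may change between occurrences. Since $\tau\le1/n\le1/10$, constants and powers of $n$ can be absorbed into powers of $1/\tau$.

For a matrix with $n$ rows and $N+1$ columns, the subscripts $-$ and $+$ select the first and last $N$ columns. Let $Y_-$ be the leading $N\times N$ block of $Y$, and let $Y_+$ consist of its last $N$ columns. Define

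$$H:=Y_+Y_-^{-1},\qquad\varphi:=\det(I+HH^\top)^{1/2}.$$

Column $H_t$ is supported on rows $0,\dots,t+1$, and $H_{t+1,t}=Y_{t+1,t+1}/Y_{tt}$.

*(i) Typical factors.* Let $\mathcal Y$ be the set of $Y$ whose columns have norm at most $R$, with $1\le Y_{00}\le n$ and all $H_{t+1,t}\ge\tau$.

The event $H_{t+1,t}<\tau$ requires a Gaussian vector with identity covariance, in dimension $n-t-1\ge0.9n$, to lie in a unit ball. Its probability is at most $(2/\pi)^{0.45n}\le e^{-n/5}$. The same bound holds for $Y_{00}<1$ and, by (F2), for $Y_{00}>n$. Thus Lemma 2 gives

$$P\le\int_{\mathcal Y}\sup_Uq_U(Y)\,dY+ne^{-n/5}. \tag{7}$$

*(ii) A comparison density.* Fix $U$ and $Y\in\mathcal Y$. For $\Xi=[\xi_0\cdots\xi_N]$, define

$$F(\Xi):=\frac{\exp\big(-\frac12\|\xi_0\|^2-\frac1{2\tau^2}\|(\Xi_+-A\Xi_--BU)Y_-^{-1}\|_{\mathrm F}^2\big)}{(2\pi)^{n(N+1)/2}\,(\tau^N\det Y_-)^n}.$$

Along an actual trajectory $\Xi=EY$, the matrix inside the Frobenius norm equals $\tau GE_-$. Its columns are the successive Gaussian innovations in (F3). Hence $f_U(EY)=F(EY)$.

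With $Y$ held fixed, $F$ is also a probability density on all matrices $\Xi$. It describes the linear system $\Xi_+=A\Xi_-+BU+\tau G'Y_-$, where $G'$ is an $n\times N$ standard Gaussian matrix independent of $\xi_0$.

Let $\mu\le1$ be the integral of $F$ over $\{VY:\|V\|\le2\}$. On this set $\|\xi_N\|\le2R$, so Lemma 1 gives

$$\mu\le(2R)^ne^{-Nh(A)}. \tag{8}$$

For a second bound, substitute $\Xi=VY$ and put $W:=BUY_-^{-1}$. Since $Y_{NN}\le R$ and $\tau\le1$,

$$\mu\le\frac{(R\tau^{-N})^n}{(2\pi)^{n(N+1)/2}}\int_{\|V\|\le2}e^{-\frac12\|VH-W-AV_-\|_{\mathrm F}^2}\,dV .$$

Here $\|V\|_{\mathrm F}^2\le4(N+1)$. Using $\|x-y\|^2\ge\frac12\|x\|^2-\|y\|^2$, we bound the integrand by

$$e^{(2a^2+1)(N+1)}\exp\big(-\tfrac14\|VH-W\|_{\mathrm F}^2-\tfrac14\|V\|_{\mathrm F}^2\big).$$

The last factor has integral at most $(4\pi)^{n(N+1)/2}\varphi^{-n}$ over all $V$. Therefore

$$\mu\le(R\tau^{-CN}/\varphi)^n. \tag{9}$$

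Because $2N+3\le n/2$, we have $\mu\le\mu^{1/2}\mu^{(2N+3)/n}$. Applying (8) to the first factor and (9) to the second gives

$$\mu\le\tau^{-CN^2}(2R)^ne^{-Nh(A)/2}\,\varphi^{-(2N+3)}. \tag{10}$$

*(iii) From $\mu$ to $q_U$.* Put $\theta:=\tau/(4an^2)$. Let $\mathcal Q$ be the set of upper triangular $(N+1)\times(N+1)$ matrices whose rows $r$ satisfy $\|r\|^2+\|rH\|^2\le\theta^2$.

Each row ranges over an ellipsoid defined by a principal submatrix of $I+HH^\top$. By interlacing, that submatrix has determinant at most $\varphi^2$. The unit ball in dimension $j\le n$ has volume at least $n^{-j/2}$. Hence

$$\operatorname{vol}\mathcal Q\ge(\theta/\sqrt n)^{(N+1)(N+2)/2}\varphi^{-(N+1)}\ge\tau^{CN^2}\varphi^{-(N+1)}. \tag{11}$$

The density $F$ is proportional to $e^{-\|\Lambda(\Xi)\|^2/2}$ for an affine map $\Lambda$. For $Q\in\mathcal Q$, replacing $EY$ by $E(I\pm Q)Y$ changes $\Lambda$ by plus or minus a vector of norm at most

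$$|Q_{00}|Y_{00}+\tau^{-1}\big(\|QH\|_{\mathrm F}+a\|Q\|_{\mathrm F}\big)\le\theta n+2a\theta\sqrt n/\tau\le1 .$$

It follows that
$$F(E(I+Q)Y)+F(E(I-Q)Y)\ge2e^{-1/2}F(EY)\ge F(EY).$$

Moreover, $\|E(I+Q)\|\le2$ and $J((I+Q)Y)\ge(1-\theta)^{n^2}J(Y)\ge J(Y)/2$. The map $Q\mapsto(I+Q)Y$ has Jacobian $j(Y):=\prod_{t=0}^NY_{tt}^{\,t+1}$. Integrating over $E$ and over the symmetric set $\mathcal Q$ by (6), we obtain

$$\mu\ge\tfrac14\,q_U(Y)\,j(Y)\operatorname{vol}\mathcal Q .$$

Together with (10) and (11), this gives, uniformly in $U$,

$$q_U(Y)\le\tau^{-CN^2}(2R)^ne^{-Nh(A)/2}\,\frac{\varphi^{-(N+2)}}{j(Y)}. \tag{12}$$

*(iv) Integration over $Y$.* Column $t+1$ of $Y$ is $\sum_{s\le t}Y_{st}H_s$. The change of variables from $Y$ to $(Y_{00},H)$ therefore has Jacobian $\prod_{t<N}Y_{tt}^{\,t+2}$. On $\mathcal Y$,

$$\frac{dY}{j(Y)}=\frac{dY_{00}}{Y_{00}}\prod_{t<N}H_{t+1,t}^{-(t+2)}\,dH\le\tau^{-2N^2}dY_{00}\,dH .$$

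Put $M_t:=I+\sum_{s<t}H_sH_s^\top$ and $\varphi_t:=(\det M_t)^{1/2}$. Then $\varphi_0=1$, $\varphi_N=\varphi$, and $\varphi_{t+1}^2=\varphi_t^2(1+H_t^\top M_t^{-1}H_t)$. The matrix $M_t$ agrees with the identity outside its leading block of size $t+1$. Hence

$$\int_{\mathbb R^{t+2}}\varphi_{t+1}^{-(t+3)}\,dH_t=\varphi_t^{-(t+2)}\int_{\mathbb R^{t+2}}\frac{dz}{(1+\|z\|^2)^{(t+3)/2}}\le17\,\varphi_t^{-(t+2)},$$

since the last integral equals $\pi^{(t+3)/2}/\Gamma(\frac{t+3}2)$. Integrating the columns from last to first gives $\int\varphi^{-(N+2)}dH\le17^N$. The variable $Y_{00}$ contributes at most $n$. Substituting (12) into (7) now proves (5). ∎

*Proof of Theorem 1(1).* Since $\gamma\ge1$, we may assume that $n$ is large in terms of $(a,\eta)$.

Suppose a controller guarantees a peak $g$ in Definition 1. Rescale it so that it guarantees $3\sqrt n\,g$ when $\|\xi_0\|,\|w_t\|\le3\sqrt n$. By (F2), with probability above $1/2$, these bounds hold for the first $n$ steps and $\|G\|\le3\sqrt n$. Consequently, if Theorem 2 gives $P\le1/2$, with $\tau=\varepsilon/(3\sqrt n)$ in case (b), then

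$$\gamma(\varepsilon)\ge R/(3\sqrt n). \tag{13}$$

*The term $\sqrt n$.* In (4), take $N=\lfloor\sqrt n\rfloor$ and $R=e^{\eta N/4}$. Then $P\le(\alpha e^{-\eta N/2})^n\le1/2$.

*The term $n/L$.* This matters only when $\log n\le L\le\sqrt n$. In that range $\log(1/\tau)\le2L$. Take

$$N=\lfloor c_1n/L\rfloor,\qquad c_1:=\min\{1/10,\ \eta/(16C_a)\},\qquad 2R=e^{\eta N/4}.$$

Then (5) gives $P\le e^{-\eta Nn/8}+ne^{-n/5}\le1/2$.

*The term $n/m$.* Take no disturbance and no model error. Let $\Pi$ project orthogonally onto the complement of the range of $\mathcal K_N(A,B)$. Then $\Pi\xi_N=\Pi A^N\xi_0$, so $\gamma\ge\|\Pi A^N\|\ge\sigma_{mN+1}(A^N)$. By (F1), $e^{\eta Nn}\le a^{mN^2}\gamma^n$. The choice $N=\lfloor\eta n/(2m\log a)\rfloor$ gives $\log\gamma\ge\eta N/2$.

Averaging the three bounds proves the claim, since the term $\sqrt n$ absorbs the loss $\log(3\sqrt n)$ in (13). ∎

The term $n/L$ persists when the designer uses the raw data instead of the summary (2).

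**Corollary 1 (Finite Noisy Records).** Fix $b>0$, and let $\|A\|\le a$ and $h(A)\ge\eta n$. Consider Theorem 2(b) with $\tau=n^{-1-b/2}$. Let the controller also depend on a finite record of the apparent system, with standard Gaussian noise, causally chosen inputs, and initial states independent of $(\Theta,G,\xi_0)$. Suppose the states from which transitions are recorded always satisfy $\sum_t\|\widetilde x_t\|^2\le n^b$. Then the peak exceeds $\exp(cn/\log n)$ with probability $1-o(1)$ as $n\to\infty$, where $c=c(a,\eta,b)>0$.

*Proof.* By the chain rule, the relative entropy between the law of the record given $G$ and its law for $G=0$ is at most $\tau^2\|G\|^2n^b/2$. By Pinsker's inequality and (F2), replacing the former by the latter changes $P$ by at most $n^{-1/2}$. After this replacement, the record is only a random seed. Apply (5) with $N=\lfloor c_2n/\log n\rfloor$ for a small $c_2>0$, and with $2R=e^{\eta N/4}$. ∎

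**Remark 1 (A Fixed True Plant).** In Theorem 2, the orientation of the true plant varies with $\Theta$. Suppose that the design has no preferred coordinates, meaning that rotating the model and the measurements together leaves the inputs unchanged. Then a fixed plant $(A,B)$ under a uniformly random attack produces exactly the loop (3). So (4) holds for that plant.

## IV. Controller Design from Poisoned Data

### A. Probing Followed by Linear Feedback

The controller does not try to identify $\Theta$. It drives the plant through $k$ states whose model coordinates are almost known, and stores their measured values. Inner products with these stored vectors are unaffected by $\Theta$, so they serve as $k$ calibrated sensors.

For $1\le k\le m$, define

$$\zeta_0:=0,\qquad\zeta_s:=Be_s+\frac{A\zeta_{s-1}}{4a},\qquad Z_k:=[\zeta_1\cdots\zeta_k].$$

If $\|A\|\le a$, then $\|Z_k-[Be_1\cdots Be_k]\|\le\|Z_k\|/4$. Hence the singular values of $Z_k$ lie in $[2/3,4/3]$.

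**Theorem 3 (Recovery Controller).** Let $a>1$, $\|A\|\le a$, $\ell\ge1$, and $\kappa\ge1$. Suppose that $Z=Z_k$ satisfies

$$\sigma_n(\mathcal K_\ell(A,B))\ge1/\kappa,\qquad\sigma_n(\mathcal K_\ell(A^\top,Z))\ge1/\kappa. \tag{14}$$

Put $g:=13\kappa^2(2a)^{7\ell}$. If $\varepsilon\le1/(4g\sqrt k)$, then $\gamma(\varepsilon)\le2g^2\sqrt k\,(4a)^k$.

We first record a quantitative form of standard deadbeat output feedback.

**Lemma 3 (Output Feedback).** Let $\|A\|\le a$, and let $Z$ be any matrix with $\|Z\|\le4/3$ that satisfies (14). Consider
$$\xi_{t+1}=A\xi_t+Bu_t+d_t,\qquad y_t=Z^\top\xi_t+v_t,$$
with all signals zero before some time. There is a linear time-invariant controller using only $y$ such that

$$\|\xi_t\|+\|u_t\|\le g\,\max_{s<t}\max\{\|d_s\|,\|v_s\|\}.$$

*Proof.* Let $\mu$ denote the maximum on the right, and put $\omega:=\sum_{j=0}^\ell a^j\le(2a)^\ell$.

Subtract the known input response from $y_{t-\ell},\dots,y_{t-1}$. What remains is $\mathcal K_\ell(A^\top,Z)^\top\xi_{t-\ell}$, plus an error of norm at most $\sqrt\ell(\frac43\omega+1)\mu\le2\omega^2\mu$. Estimate $\xi_{t-\ell}$ by least squares and propagate the estimate through the model. The result $\hat\xi_t$ satisfies

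$$\|\xi_t-\hat\xi_t\|\le2\kappa\omega^3\mu+\omega\mu\le3\kappa\omega^3\mu .$$

The known signal $r_t:=\hat\xi_t-A\hat\xi_{t-1}-Bu_{t-1}$ then has norm at most $4\kappa\omega^4\mu$.

By (14), there are gains $K_j$ with $\|K_j\|\le\kappa\omega$ and $A^\ell+\sum_{j<\ell}A^{\ell-1-j}BK_j=0$. Apply $u_t=\sum_{j<\ell}K_jr_{t-j}$. Define $\Phi_0=I$ and $\Phi_{j+1}=A\Phi_j+BK_j$. Then $\Phi_\ell=0$, $\|\Phi_j\|\le2\kappa\omega^2$, and $\hat\xi_t=\sum_{j<\ell}\Phi_jr_{t-j}$. Thus $\|\hat\xi_t\|+\|u_t\|\le12\kappa^2\omega^7\mu$. Adding the estimation error proves the lemma. ∎

*Proof of Theorem 3.* Put $\beta:=4a$ and $\lambda:=g\sqrt k$.

*(i) Probing.* Apply $u_s=\lambda\beta^{s+1}e_{s+1}$ for $s=0,\dots,k-1$. Let $\delta_s:=\|\xi_s/(\lambda\beta^s)-\zeta_s\|$, so that $\delta_0\le1/\lambda$. If $\delta_s\le1/\lambda$, then (3) gives

$$\delta_{s+1}\le\frac{\delta_s}4+\frac{\varepsilon(4/3+\delta_s)}\beta+\varepsilon+\frac1{4\lambda}\le\frac1{2\lambda}+2\varepsilon\le\frac1\lambda .$$

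Hence $\|\xi_s\|\le\mu:=2\lambda\beta^k$ for all $s\le k$. Store the matrix $\hat Z$ with columns $x_s/(\lambda\beta^s)$, $s=1,\dots,k$. It satisfies $\|\Theta\hat Z-Z\|\le\sqrt k/\lambda=1/g$.

*(ii) Feedback.* For $t\ge k$, feed the controller of Lemma 3 with

$$y_t:=\hat Z^\top x_t=Z^\top\xi_t+v_t,\qquad\|v_t\|\le\|\xi_t\|/g .$$

To apply the lemma, replace all signals before time $k$ by zero, except for $d_{k-1}:=\xi_k$. For $t\ge k$, we have $\|d_t\|\le1+\varepsilon(\|\xi_t\|+\|u_t\|)$.

Suppose that $\|d_s\|,\|v_s\|\le\mu$ for all $s<t$, which is true at $t=k$. Lemma 3 gives $\|\xi_t\|+\|u_t\|\le g\mu$. Then $\|v_t\|\le\mu$ and $\|d_t\|\le1+\mu/4\le\mu$. By induction, $\|x_t\|\le g\mu$ for all $t$. ∎

### B. Performance on Perturbed Plants

It remains to verify (14). The next lemma is proved in the Appendix.

**Lemma 4 (Smoothed Krylov Matrices).** Let $V\in\mathbb R^{n\times k}$ have orthonormal columns, let $M_0$ be fixed, and put
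$$M=M_0+\nu(I-VV^\top)G/\sqrt n,\qquad\ell=\lceil n/k\rceil .$$
Outside an event of probability at most $n^{-2}$, the bound $\|M\|\le a$ implies $\sigma_n(\mathcal K_\ell(M,V))\ge C^{-\ell}n^{-7}$, where $C=C(a,\nu)$.

*Proof of Theorem 1(2).* Conditionally on $B^\top G$, Lemma 4 applies to $(M,V)=(A,B)$.

Next, fix $k\le m$ and reveal $A\zeta_1,\dots,A\zeta_k$ in turn. If $Z_k$ is rank deficient, then $\|A\|>a$ and there is nothing to prove. Otherwise, let $V$ be an orthonormal basis of its range. By (F3), $M=A^\top$ conditionally has the form required in Lemma 4. When $\|A\|\le a$, replacing $V$ by $Z_k$ loses at most a factor $2/3$ in the singular value bound.

These $m+1$ exceptional events have total probability at most $2/n$. Outside them, if $\|A\|\le a$, then (14) holds for every $k\le m$, with $\ell=\lceil n/k\rceil$ and

$$\log(4g\sqrt k)\le C_0(n/k+\log n),\qquad C_0=C_0(a,\nu).$$

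Let $L\ge2C_0(n/m+\log n)$, and choose

$$k=\min\big\{m,\ \lceil\sqrt n+2C_0n/L\rceil\big\}.$$

Both $C_0n/k$ and $C_0\log n$ are at most $L/2$, so Theorem 3 applies. It gives $\log\gamma=O(k+n/k+\log n)=O(\psi)$.

For clean data, use Lemma 3 with $Z=I$, $\ell=\lceil n/m\rceil$, and $d_{-1}=\xi_0$. The induction in step (ii), with $\mu=2$, gives $\gamma_{\rm clean}\le2g$. ∎

## V. Exact Recovery Time and Examples

### A. The Noise-Free Case

Without noise or model error, the count of inner products is exact. Define

$$T_n:=\min\{T:\ T(T+3)/2\ge n\}=\Big\lceil\frac{\sqrt{8n+9}-3}2\Big\rceil .$$

A controller *recovers the state at time $T$* if $x_0,\dots,x_T$ determine $\xi_0$, and hence $\xi_T$, for all $\xi_0\in\mathbb R^n$ and $\Theta\in\mathrm O(n)$.

**Theorem 4 (Recovery Time).** Let $\varepsilon=0$ and $w_t=0$. For every $(A,B)$, no controller recovers the state before time $T_n$. For each $m\ge1$ and Lebesgue-almost every $(A,B)$, a single input pulse recovers it at time $T_n$.

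*Proof.* (Necessity) Let $T(T+3)/2<n$. If $T=0$, the states $\pm\xi_0$ are indistinguishable. So let $T\ge1$.

Two finite sequences of vectors differ by an orthogonal matrix exactly when their Gram matrices agree. For $t<T$, we construct observations $x_0,\dots,x_t$ and a nonempty compact manifold $\mathcal M_t$ without boundary. Every point of $\mathcal M_t$ will be an initial state consistent with these observations, and

$$\dim\mathcal M_t\ge n-1-t(t+3)/2 .$$

Start with a unit vector $x_0$ and the unit sphere $\mathcal M_0$. On $\mathcal M_t$, the inputs $u_0,\dots,u_t$ are fixed. Hence

$$F_t:\mathcal M_t\to\mathbb R^{t+2},\qquad\xi_0\mapsto(\xi_s^\top\xi_{t+1})_{s\le t+1},$$

is smooth. Let $r$ be its maximal rank, and select $r$ components whose differentials are independent somewhere. By Sard's theorem, they attain a regular value. Its preimage is a compact manifold of codimension $r\le t+2$. By maximality of $r$, all components of $F_t$ are locally constant on it. Let $\mathcal M_{t+1}$ be a connected component, and take $x_{t+1}$ from any one of its points. Equality of the Gram matrices makes all its points consistent with $x_0,\dots,x_{t+1}$.

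We obtain $\dim\mathcal M_{T-1}\ge T+1$. By invariance of domain, such a compact manifold admits no continuous injection into $\mathbb R^{T+1}$. Two distinct initial states therefore have the same image under $F_{T-1}$. They can produce the same $x_0,\dots,x_T$.

(Sufficiency) Let $T=T_n$, $z_0:=0$, and $z_t:=A^{t-1}Be_1$ for $t\ge1$. Define the linear map

$$\mathcal L\delta:=\big(z_t^\top A^s\delta+z_s^\top A^t\delta\big)_{0\le s\le t\le T}.$$

Apply $u_0=\lambda\|x_0\|e_1$ and no further input. Then $\xi_t=A^t\xi_0+\lambda\|x_0\|z_t$. Suppose two initial states of norm $\|x_0\|>0$, with difference $\delta$, give the same Gram matrix. Subtracting the entries yields $\|\mathcal L\delta\|\le C\|\delta\|/\lambda$, where $C$ depends only on $A$ and $T$. If $\mathcal L$ is injective, a large fixed $\lambda$ forces $\delta=0$.

The minors of $\mathcal L$ are polynomials in $(A,B)$, so one injective example proves injectivity almost everywhere. There are $T(T+3)/2\ge n$ pairs $(t,j)$ with $1\le t\le T$ and $0\le j\le t$, and $T\le n$. Choose $n$ of them, including every $(t,0)$, so that the chosen set is closed under decreasing $j$. Index the standard basis by this set, and define

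$$Be_1=e_{1,0},\qquad Ae_{t,j}=e_{t,j-1}\ \ (j\ge1),\qquad Ae_{t,0}=e_{t+1,0},$$

with $e_{T+1,0}:=0$. Then $z_t=e_{t,0}$ and

$$z_t^\top A^s\delta=\sum_{i\le t}\delta_{i,\,s-t+i},$$

where absent coordinates are zero. In particular, $z_s^\top A^t\delta=0$ for $s<t$, because no pair $(i,j)$ has $j>i$. Thus $\mathcal L\delta=0$ expresses each $\delta_{t,s}$ as minus a sum of coordinates with smaller first index. Induction on $t$ gives $\delta=0$. ∎

For example, $T_{100}=13$. If $A$ is invertible, two initial states that are indistinguishable through time $T_n-1$ cannot both reach the origin at time $T_n$. If $B$ is invertible, one step after recovery suffices. So for almost every plant with $m=n$, the optimal worst-case settling time is exactly $T_n+1$, compared with one step for clean data.

### B. Examples

*1) Gaussian plants.* Let $B=I$ and $A=\nu G/\sqrt n$, with fixed $\nu>\sqrt e$. Since $|\det G|$ is a product of independent chi variables, $n^{-1}\log|\det A|\to\log\nu-\frac12>0$ in probability. As $h(A)\ge\log|\det A|$, both parts of Theorem 1 apply with probability tending to one. For a sufficiently large fixed $b$, we obtain the following orders.

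| Data | Model accuracy | Logarithm of the optimal peak |
|---|---|---|
| Clean | $\varepsilon=n^{-b}$ | $O(\log n)$ |
| Poisoned | $\varepsilon=n^{-b}$ | $\Theta(n/\log n)$ |
| Poisoned | $0\le\varepsilon\le e^{-\sqrt n}$ | $\Theta(\sqrt n)$ |

Chen and Hazan [6] use this family, with $\nu^2=40$, to show that a controller with no model incurs a quadratic cost $e^{\Omega(n)}$.

*2) A degenerate plant.* Let $A=\rho I$ with $\rho>1$, $B=I$, and $w_t=0$. Then $x_{t+1}=\rho x_t+\Theta^\top u_t$. Fix a unit vector $x_0$. Given any controller, define $\Theta^\top$ step by step on the span of $u_0,\dots,u_{n-2}$ as an isometry into $x_0^\perp$, and extend it to an orthogonal matrix. Then $x_0^\top x_{n-1}=\rho^{n-1}$, so $\gamma(0)\ge\rho^{n-1}$. The upper bound of Theorem 1 therefore fails for some unperturbed plants.

## VI. Conclusion

We have determined the order of the logarithm of the optimal peak after a score-preserving affine attack. The result covers Gaussian-perturbed plants of bounded norm with instability entropy proportional to $n$, given a sufficiently accurate model. On these plants, additional inputs stop improving the order once $m$ reaches $\sqrt n$, and additional accuracy stops improving it at order $\sqrt n$ digits. The lower bounds also apply to any larger class of attacks, while the controller is guaranteed only against attacks of the form (1). Sharp constants in the exponent, and a matching law for each individual plant, remain open.

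## Appendix

We prove Lemma 4. Constants $C$ depend only on $(a,\nu)$, and $\chi_j$ denotes a chi variable with $j$ degrees of freedom.

*(i) Reduction to blocks.* Let $\mathcal V_j$ be the range of $\mathcal K_j(M,V)$. Put $V_1=V$, and let $V_j$ be an orthonormal basis of $\mathcal V_j\cap\mathcal V_{j-1}^\perp$. For $j<\ell$, let $H_j$ be the component of $MV_j$ in $\mathcal V_j^\perp$.

By (F3), given $MV_1,\dots,MV_{j-1}$, the entries of $H_j$ are independent Gaussians with variance $\nu^2/n$ and some means. Inductively, $H_j$ almost surely has size $d_j\times k$, where $d_j:=n-jk$, and has full rank. Hence $\mathcal V_\ell=\mathbb R^n$. Let $s_j$ be the least positive singular value of $H_j$.

Let $c_j$ be the norm of the pseudoinverse of $\mathcal K_j(M,V)$, so that $c_1=1$. Suppose $\|M\|\le a$. A unit vector in $\mathcal V_{j+1}$ can be written as $Mv'+v''$, where $v',v''\in\mathcal V_j$, $\|v'\|\le1/s_j$, and $\|v''\|\le1+a/s_j$. Since $s_j\le a$, this gives $c_{j+1}\le3ac_j/s_j$. Therefore

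$$\sigma_n(\mathcal K_\ell(M,V))^{-1}\le(3a)^\ell\prod_{j<\ell}s_j^{-1}. \tag{15}$$

*(ii) One block.* Let $H$ be a $d\times k'$ matrix, $d\ge k'$, with independent unit-variance Gaussian entries and arbitrary means. Let $s$ be its least singular value, with right singular vector $v$. Following the device in [10], take an independent $z\sim\mathcal N(0,I_{k'})$. Then

$$\frac{|v^\top z|}s\le\big(z^\top(H^\top H)^{-1}z\big)^{1/2}=\frac{\|z\|}{\operatorname{dist}\big(Hz/\|z\|,\ H(z^\perp)\big)}.$$

Condition on $z$ and on the restriction of $H$ to $z^\perp$. The denominator is then a noncentral chi variable, which stochastically dominates $\chi_{d-k'+1}$. Hence, for $0<r<d-k'+1$,

$$\mathbb Es^{-r}\le\frac{\mathbb E\chi_{k'}^r\ \mathbb E\chi_{d-k'+1}^{-r}}{\mathbb E\chi_1^r}.$$

Recall that $\mathbb E\chi_j^r=2^{r/2}\Gamma(\frac{j+r}2)/\Gamma(\frac j2)$ for $r>-j$. If $d\ge3k'$, take $r=k'$. Stirling's formula gives $\mathbb Es^{-k'}\le(C/\sqrt d)^{k'}$, and so $\mathbb Es^{-1/2}\le Cd^{-1/4}$. For any $d\ge k'$, the choice $r=1/2$ gives $\mathbb Es^{-1/2}\le Ck'^{1/4}$.

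*(iii) The product.* By step (ii), the conditional expectation of $s_j^{-1/2}$ is at most $C(n/d_j)^{1/4}$ when $d_j\ge3k$. There are at most three other indices. For these, it is at most $Cn^{1/2}$, after transposing $H_j$ if necessary.

When $d_j\ge3k$, we have $n/d_j\le\ell/(\ell-1-j)$, and these denominators are distinct positive integers below $\ell$. The product of these ratios is thus at most $\ell^\ell/\ell!\le e^\ell$. Consequently,

$$\mathbb E\prod_{j<\ell}s_j^{-1/2}\le C^\ell n^{3/2}.$$

By Markov's inequality, $\prod_{j<\ell}s_j^{-1}\le C^{2\ell}n^7$ with probability at least $1-n^{-2}$. Together with (15), this proves the lemma. ∎
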